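# Calibrated Empirical Bernstein Bounds for Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading term of the uniform empirical Bernstein bound. For every class of $[0,1]$-valued functions, the complexity factor in the bound of Maurer and Pontil can be replaced by a Gaussian quantile computed from the sample. The new bound holds at its nominal level in finite samples, and fails if it is lowered by twice its remainder. The remainder is linear in the $\ell_1$-entropy of the class on the observed sample, and is optimal up to logarithms of the sample size and the confidence parameter. Neither a growth condition nor a lower bound on the variances is needed. The main tool is a dilation inequality for the Gaussian measure of polytopes. As an application we obtain a data-dependent choice of the parameter in sample variance penalization.

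## 1 Introduction

An empirical Bernstein bound gives each hypothesis a confidence interval whose length is governed by its sample variance. When the bound must hold for a whole class, the sample standard deviation is multiplied by a factor that pays for the complexity of the class. This paper identifies that factor.

Let $\mathcal F$ be a class of functions $f:\mathcal X\to[0,1]$, and let $X_1,\dots,X_n$ be i.i.d. with law $\mu$. Write $Pf$ and $Vf$ for the mean and variance of $f$, and
$$P_nf=\frac1n\sum_i f(X_i),\qquad V_nf=\frac1{n-1}\sum_i\big(f(X_i)-P_nf\big)^2 .$$
The growth function $\mathcal N_\infty(\epsilon,\mathcal F,n)$ is the largest sup-norm $\epsilon$-covering number of a restriction of $\mathcal F$ to $n$ points. Our starting point is the following result.

**Theorem 1 (Maurer and Pontil [14, Theorem 6]).** *Let $n\ge16$, $\delta\in(0,1)$ and $\mathcal M(n)=10\,\mathcal N_\infty(1/n,\mathcal F,2n)$. With probability at least $1-\delta$,*
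$$Pf-P_nf\le\sqrt{\frac{18\,V_nf\,\ln(\mathcal M(n)/\delta)}{n}}+\frac{15\ln(\mathcal M(n)/\delta)}{n-1},\qquad\forall f\in\mathcal F .$$

The leading term ignores correlations between hypotheses, so it can be too large by an unbounded factor. Moreover, the growth function refers to the worst possible sample and to the very fine scale $1/n$. For many nonparametric classes it makes the bound vacuous.

### 1.1 Main results

Fix $n\ge16$ and $\delta\in(0,1/2]$, and put $\ell=\ln(n/\delta)$. We replace the growth function by two observable quantities.

Let $d(f,f')=\sum_i|f(X_i)-f'(X_i)|$. An *$h$-cover* is a subclass of $\mathcal F$ that comes within $d$-distance $h$ of every $f\in\mathcal F$. The *observed entropy* $H$ is the smallest integer $h\ge\ell$ for which some $h$-cover has at most $e^h$ elements. It is finite for every class. Let $\mathcal G$ be an $H$-cover of minimal cardinality.

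Let $g_1,\dots,g_n$ be independent standard normal variables, independent of the sample. The *multiplier* $\hat\lambda$ is the smallest $\lambda\ge0$ such that
$$\Pr_g\Big\{\frac1n\sum_i g_i\big(f(X_i)-P_nf\big)\le\lambda\sqrt{\frac{V_nf}{n}},\ \ \forall f\in\mathcal G\Big\}\ge1-\delta .$$

**Theorem 2.** *There is a universal constant $C$ such that the following holds for every $\mathcal F$ and $\mu$, with*
$$R=\frac{C\,H\,\ell\ln n}{n}.$$

*(i) With probability at least $1-\delta$,*
$$Pf-P_nf\le\hat\lambda\sqrt{\frac{V_nf}{n}}+R,\qquad\forall f\in\mathcal F .$$

*(ii) If $+R$ is replaced by $-R$, this event has probability less than $1-\delta$.*

Part (ii) shows that the leading term is exact, up to the remainder, for each individual class and distribution. Part (i) clearly remains true if $\hat\lambda$ is computed over all of $\mathcal F$, or if $H$ is replaced by an upper bound. Two-sided bounds follow by adjoining the functions $1-f$ to the class.

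To compare with Theorem 1, write $\mathcal N=\mathcal N_\infty(1/n,\mathcal F,n)$. Then $|\mathcal G|\le\mathcal N$ and $H\le1+\max\{\ell,\ln\mathcal N\}$, and a union bound gives
$$\hat\lambda\le\sqrt{2\ln(|\mathcal G|/\delta)}\le2\sqrt H. \tag{1}$$
The new leading term is thus at most one third of the old one. For classes of polynomial growth, $R$ is of order $1/n$ up to logarithms.

The gain can be a power of $n$. Suppose that $\ln\mathcal N_\infty(\epsilon,\mathcal F,n)\le\epsilon^{-p}$ for all $\epsilon$ and $n$, where $p<1$, and that the sample variances are bounded below. For fixed $\delta$, Theorem 1 yields the rate $n^{-(1-p)/2}$. In Theorem 2 the multiplier is bounded, by Dudley's entropy integral. The leading term is then $O(n^{-1/2})$, and $R=O(n^{-1/(1+p)}\ln^2n)$ is of smaller order.

We show in Section 5 that a remainder of order $H/n$ is necessary, whatever the multiplier. This order is attained if we use a larger multiplier.

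**Theorem 3.** *For every $\mathcal F$ and $\mu$, with probability at least $1-\delta$,*
$$Pf-P_nf\le\sqrt{\frac{2\,V_nf\,\big(H+\ln(4/\delta)\big)}{n}}+\frac{CH}{n},\qquad\forall f\in\mathcal F .$$

For a single function, the empirical Bernstein bounds of [3, 14] were sharpened by Waudby-Smith and Ramdas [18]. Finite-sample intervals with the asymptotic width of the normal interval are analyzed by Austern and Mackey [4] and by Ming et al. [15]. For classes, local Rademacher complexities [5] and relative deviation inequalities [17] give variance-sensitive bounds up to constant factors. The finite-sample resampling regions of [1, 12] assume symmetry or lose in the leading term.

The closest earlier work concerns the Gaussian multiplier bootstrap of Chernozhukov, Chetverikov and Kato [6, 7], from which the definition of $\hat\lambda$ is taken. For $N$ bounded, standardized coordinates with arbitrary correlations, the optimal error of Gaussian approximation over rectangles is now known to be of order $(\ln N)^{3/2}/\sqrt n$; see Aronow and Lopatto [2] and Chernozhukov et al. [8]. Lopes and Masini [13] obtain rates near $n^{-1/2}$ for the bootstrap as well.

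We claim no novelty for that rate. However, an error in probability has to be subtracted from $\delta$. It yields no confidence bound if $\delta\ll n^{-1/2}$, if $\ln N\gg n^{1/3}$, or if some hypothesis has variance of order $1/n$. Theorem 6 below instead moves the thresholds, by an amount linear in $\ln N$ and independent of the variances, and leaves an exponentially small error in probability. This is what permits arbitrary classes and an optimal dependence on their entropy.

Section 2 contains the geometric tool and Section 3 the Gaussian approximation. Theorems 2 and 3 are proved in Section 4. Section 5 treats sample variance penalization and the lower bound.

### 1.2 Notation

The letter $C$ denotes universal constants whose value may change between occurrences. As in [14], we set measurability aside. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to every coordinate.

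We write $\gamma$ for the standard Gaussian measure on $\mathbb R^N$ and $\Phi$ for the standard normal distribution function. For a positive semidefinite matrix $A$, the vector $G_A$ is centered Gaussian with covariance $A$, and $\Phi_A(u)=\Pr\{G_A\le u\}$. The derivative in direction $z$ is $\partial_z$, and $\mathbf 1=(1,\dots,1)$.

## 2 Dilations of polytopes

The integral $\int_K(N-|x|^2)\,d\gamma$ is the derivative of $r\mapsto\gamma(rK)$ at $r=1$. De, Nadimpalli and Servedio [9], building on Nazarov [16], bound it by $C\ln M$ when $K$ contains the origin and has $M$ facets. We need a relative bound, which can be summed over many polytopes of small measure.

**Lemma 4.** *Let $K\subset\mathbb R^N$ be a bounded polytope with nonempty interior and at most $M$ facets. Put $\eta=1/(36\ln(6M))$, $p=\gamma(K)$ and $p'=\gamma((1+\eta)K)$. Then*
$$\int_K(N-|x|^2)\,d\gamma\le\frac3\eta\,p\ln\frac{p'}p+36\,p\ln\frac ep .$$

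**Proof.** For every nonempty face $F$, including $K$ itself, let $c_F$ be the point of $F$ nearest to the origin. Up to relative null sets, a face of positive dimension is the disjoint union of the pyramids with apex $c_F$ over those of its facets that do not contain $c_F$. By iteration, $K$ is tiled by simplices with vertices $c_i=c_{F_i}$, where $K=F_0\supset\dots\supset F_N$ and $F_i$ has codimension $i$. Almost every $x\in K$ lies in exactly one of them and has a unique representation
$$x=\sum_{i=0}^N(s_i-s_{i+1})c_i,\qquad 1=s_0>s_1>\dots>s_N>s_{N+1}=0 .$$
With $\chi(s)=(s-1+\eta)_+$, define
$$m(x)=\#\{i\ge1:s_i>1-\eta\},\qquad v(x)=\sum_{i=0}^N\big(\chi(s_i)-\chi(s_{i+1})\big)c_i .$$
Then $v/\eta$ is a convex combination of $c_0,\dots,c_m$.

For $\theta\ge0$, the map $x\mapsto x+\theta v(x)$ replaces each $s_i$ by $s_i+\theta\chi(s_i)$. It therefore sends each simplex bijectively onto its dilate by $1+\theta\eta$, with Jacobian $(1+\theta)^m$. Writing $\mathbb E_K$ for expectation under $\gamma(\cdot\mid K)$, we obtain
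$$\frac{\gamma((1+\theta\eta)K)}{p}=\mathbb E_K\Big[(1+\theta)^m\exp\Big(-\theta\langle x,v\rangle-\frac{\theta^2}2|v|^2\Big)\Big]. \tag{2}$$

We next bound the exponent. If $i\le j$, then $c_j\in F_i$, so the nearest point property gives $\langle c_j,c_i\rangle\ge|c_i|^2\ge0$. Hence $\langle x,c_i\rangle\ge s_i|c_i|^2$.

Let $b(x)$ be the maximum of $|\langle x,c_F\rangle|/|c_F|$ over all faces of codimension at most $m(x)$, with $0/0=0$. For $i\le m$ we have $s_i\ge1/2$, whence $|c_i|\le2b$ and $0\le\langle x,c_i\rangle\le2b^2$. It follows that
$$\langle x,v\rangle\ge0,\qquad\langle x,v\rangle+|v|^2/2\le3\eta b^2. \tag{3}$$

There are at most $(2M)^k$ faces of codimension at most $k$, and $\mathbb Ee^{g^2/4}=\sqrt2$ for standard normal $g$. Splitting $K$ according to the value of $m$ gives
$$\int_K\exp\big(b^2/4-m\ln(6M)\big)\,d\gamma\le\sqrt2\sum_{k\ge0}3^{-k}\le e .$$
By Jensen's inequality, $\mathbb E_Kb^2\le4\ln(6M)\,\mathbb E_Km+4\ln(e/p)$. Applying Jensen's inequality also to (2), with $\theta=1$, we get
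$$\ln\frac{p'}p\ge\ln2\cdot\mathbb E_Km-3\eta\,\mathbb E_Kb^2\ge\frac13\mathbb E_Km-12\eta\ln\frac ep .$$
On the other hand, differentiating (2) at $\theta=0$ and using (3),
$$\eta\,\mathbb E_K(N-|x|^2)=\mathbb E_K\big(m-\langle x,v\rangle\big)\le\mathbb E_Km .$$
The last two displays prove the lemma. ∎

From now on $\eta=1/(36\ln(24N))$.

**Lemma 5.** *Let $w(y)=\prod_{j=1}^Nw_j(y_j)$, where each $w_j:\mathbb R\to(0,1]$ is log-concave with bounded derivatives of all orders. Put $\pi(y,A)=\mathbb Ew(y+G_A)$ and $\pi'(y,A)=\pi(y,A/(1+\eta)^2)$. For every $(y,A)$ there is a positive semidefinite matrix $\Gamma$ such that, with derivatives taken in $y$,*
$$|\partial_x^2\pi|\le\pi\,x^\top\Gamma x,\qquad(\partial_x\pi)^2\le\pi^2\,x^\top\Gamma x\qquad\text{for all }x\in\mathbb R^N,$$
$$\operatorname{tr}(A\Gamma)\le\frac3\eta\ln\frac{\pi'}\pi+40\ln\frac e\pi .$$

**Proof.** By Prékopa's theorem, $\pi$ is log-concave in $y$. Both terms of
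$$\Gamma=-\nabla^2\ln\pi+(\nabla\ln\pi)(\nabla\ln\pi)^\top$$
are thus positive semidefinite, which gives the first two inequalities.

Let $\xi$ have density $w(y+A^{1/2}x)/\pi$ with respect to $\gamma$. Then
$$\pi(y+A^{1/2}a,A)=\pi\,e^{-|a|^2/2}\,\mathbb Ee^{\langle a,\xi\rangle}.$$
Differentiating the logarithm at $a=0$ shows that
$$\operatorname{tr}(A\Gamma)=\mathbb E(N-|\xi|^2)+2|\mathbb E\xi|^2 .$$
Taking instead $a=\mathbb E\xi$, and using Jensen's inequality and $w\le1$, gives $|\mathbb E\xi|^2\le2\ln(1/\pi)$.

For $\theta\in(0,1]^N$ let
$$K_\theta=\{x:\ w_j(y_j+(A^{1/2}x)_j)\ge\theta_j\ \text{ for all }j\}.$$
This is an intersection of at most $2N$ half-spaces. It satisfies the inequality of Lemma 4 with $M=4N$, as one sees by intersecting it with increasing cubes. If it is a null set, both sides vanish.

Now integrate that inequality over $\theta$. The integrals of $p$, of $p'$ and of the left side are $\pi$, $\pi'$ and $\pi\,\mathbb E(N-|\xi|^2)$. The right side is concave in $(p,p')$, so
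$$\mathbb E(N-|\xi|^2)\le\frac3\eta\ln\frac{\pi'}\pi+36\ln\frac e\pi .$$
Adding the bound on $2|\mathbb E\xi|^2$ completes the proof. ∎

## 3 Gaussian approximation without variance conditions

In this section $\ell$ may be any number with $\ell\ge\ln n$, and the summands need not be identically distributed.

**Theorem 6.** *Let $n\ge3$, and let $Z_1,\dots,Z_n$ be independent centered random vectors in $[-1,1]^N$. Put*
$$S=\sum_iZ_i,\qquad\hat\Sigma=\sum_iZ_iZ_i^\top,\qquad\Sigma=\mathbb E\hat\Sigma,\qquad s=C\ell\big(\ln(eN)\ln n+\ell\big).$$
*For every $u\in\mathbb R^N$:*

*(i) $\ \Phi_\Sigma(u-s)-e^{-\ell}\le\Pr\{S\le u\}\le\Phi_\Sigma(u+s)+e^{-\ell}$.*

*(ii) With probability at least $1-e^{-\ell}$, the same bounds hold for $\Phi_{\hat\Sigma}(u)$ in place of $\Pr\{S\le u\}$.*

The proof uses a variant of the soft maximum of [6] and a continuous form of the randomized Lindeberg method of Deng and Zhang [10]. The reduction of such problems to Gaussian integrals over faces of polytopes appears in Fang et al. [11].

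Let $J=\lceil C_0\ell\rceil$ and $\varepsilon=e^{-J/4}\le1/n$. The constant $C_0\ge8$ is chosen at the end, and until then no constant depends on it. Put $U(y)=\sum_je^{y_j/J}$. For a word $\mathbf j=(j_1,\dots,j_k)\in\{1,\dots,N\}^k$, where $k\ge0$, define
$$w_{\mathbf j}(y)=J^{-k}e^{(y_{j_1}+\dots+y_{j_k})/J}e^{-U(y)},\qquad\pi_{\mathbf j}(y,A)=\mathbb Ew_{\mathbf j}(y+G_A).$$
Let $Q$ be the function $\pi_{\mathbf j}$ of the empty word, let $\Pi_k=\sum_{|\mathbf j|=k}\pi_{\mathbf j}$, and put $q=\Pi_1+\varepsilon$. Differentiation gives
$$\partial_z\pi_{\mathbf j}=\frac{z_{j_1}+\dots+z_{j_k}}J\,\pi_{\mathbf j}-\sum_jz_j\,\pi_{(\mathbf j,j)}. \tag{4}$$
In particular $\partial_{\mathbf 1}Q=-\Pi_1$. By the heat equation, moving $A$ in direction $B$ within the positive semidefinite cone acts on these functions as $\frac12\operatorname{tr}(B\nabla^2)$.

All directions $x,z$ below lie in $[-1,1]^N$. For a product $D$ of derivatives in such directions, including the empty product $I$, set
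$$[D]=\sum_{1\le|\mathbf j|\le J}|D\pi_{\mathbf j}|+\varepsilon^2,\qquad\rho_x=\frac{[\partial_x^2]}q+\Big(\frac{[\partial_x]}q\Big)^2 .$$
These are functions of $(y,A)$.

**Lemma 7.** *(i) We have $[I]\le Cq$. If $D$ has order at most three, then $|\partial_zDQ|\le[D]$ and $[\partial_zD]\le C[D]$. In particular $\rho_x\le C$.*

*(ii) Along a path $(y(\theta),A\pm\theta zz^\top)$, $0\le\theta\le1$, with $\|y'\|_\infty\le C$ and positive semidefinite covariance, $q$ and $\rho_x$ change by at most a constant factor.*

*(iii) For every $(y,A)$ there is a positive semidefinite $\Gamma$ such that*
$$\rho_x\le C\big(x^\top\Gamma x+1/n\big)\ \text{ for all }x,\qquad\operatorname{tr}(A\Gamma)\le CJ\ln(eN).$$

**Proof.** (i) We have $\Pi_k=\mathbb E[(U/J)^ke^{-U}]$, with $U$ evaluated at $y+G_A$. Let $1\le k\le J+4$.

- If $U\le J/2$, then $(U/J)^k\le2^{1-k}U/J$.
- If $J/2\le U\le J$, the integrand is at most $e^{-J/2}$.
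- If $U\ge J$, it is at most $(1+4/J)^{J+4}e^{-J-4}\le e^{-J/2}$.

Thus $\Pi_k\le2^{1-k}\Pi_1+\varepsilon^2$. Since $\Pi_1\le1$, it follows that
$$\sum_{k=1}^Jk\,\Pi_k\le Cq\le C,\qquad\Pi_k\le2\varepsilon^2\quad(J<k\le J+4). \tag{5}$$
This gives $[I]\le Cq$. By (4),
$$\sum_{|\mathbf j|=k}|\partial_zD\pi_{\mathbf j}|\le\frac kJ\sum_{|\mathbf j|=k}|D\pi_{\mathbf j}|+\sum_{|\mathbf j|=k+1}|D\pi_{\mathbf j}|.$$
The case $k=0$ gives $|\partial_zDQ|\le[D]$. At most three applications, together with (5), show that $\sum_{|\mathbf j|=J+1}|D\pi_{\mathbf j}|\le C\varepsilon^2$. Summing over $1\le k\le J$ now gives $[\partial_zD]\le C[D]$.

(ii) Differentiation along the path acts as $\partial_{y'}\pm\frac12\partial_z^2$. By (i), the logarithms of $q$, $[\partial_x]$ and $[\partial_x^2]$ are therefore $C$-Lipschitz in $\theta$.

(iii) For $|\mathbf j|\le J$, the coordinate factors of $w_{\mathbf j}$ have the form $(e^{t/J}/J)^a\exp(-e^{t/J})$ with $0\le a\le J$. They are log-concave and at most $1$, so Lemma 5 supplies matrices $\Gamma_{\mathbf j}$. With sums over $1\le|\mathbf j|\le J$, put $\Gamma=q^{-1}\sum\pi_{\mathbf j}\Gamma_{\mathbf j}$. Lemma 5, the Cauchy–Schwarz inequality and (5) give
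$$\sum|\partial_x^2\pi_{\mathbf j}|\le q\,x^\top\Gamma x,\qquad\Big(\sum|\partial_x\pi_{\mathbf j}|\Big)^2\le Cq^2\,x^\top\Gamma x .$$
As $\varepsilon^2/q\le1/n$, the bound on $\rho_x$ follows.

For the trace we use $p\ln(p'/p)\le p\ln(1/\alpha)+\alpha p'$, valid for $\alpha>0$. Take first $\alpha=\varepsilon$, then $\alpha=\varepsilon(2N)^{-|\mathbf j|}$. Since (5) holds for every covariance,
$$\sum\pi_{\mathbf j}\ln\frac{\pi'_{\mathbf j}}{\pi_{\mathbf j}}\le\frac J4\sum\pi_{\mathbf j}+\varepsilon\sum\pi'_{\mathbf j}\le CJq,$$
$$\sum\pi_{\mathbf j}\ln\frac e{\pi_{\mathbf j}}\le\sum_{k=1}^J\Pi_k\Big(\frac J4+k\ln(2N)\Big)+e\varepsilon\le C\big(J+\ln(2N)\big)q .$$
The trace bound of Lemma 5 and $1/\eta\le C\ln(eN)$ complete the proof. ∎

**Proof of Theorem 6.** Suppose first that $\ln N\ge n$. Each of $S$, $G_\Sigma$ and $G_{\hat\Sigma}$ (given $\hat\Sigma$) then has sup-norm at most $C(\ln N+\ell)$, except with probability $e^{-\ell}/2$. Both assertions follow, so we may assume $\ln N<n$.

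Let $Z_i'$ be independent copies of the $Z_i$. For $t\in[0,1]$ let $\xi_i$ be independent Bernoulli variables with mean $1-t$, independent of everything else. Put
$$\kappa(t)=\min\{n,\ J\ln(eN)/t\},\qquad\text{so that}\qquad\int_0^1\kappa\le2J\ln(eN)\ln n .$$
Lemma 7 (i) and (iii) show that, at any fixed $(y,A)$ with $A\succeq t\Sigma$,
$$\mathbb E_{Z'}\sum_i\rho_{Z_i'}\le C\min\{n,\ \operatorname{tr}(\Sigma\Gamma)+1\}\le C\kappa(t). \tag{6}$$
Fix $v\in\mathbb R^N$, and let $s_0=CJ\ln(eN)\ln n$ with $C$ sufficiently large.

*The sum.* Put
$$Y=\sum_i\xi_iZ_i-v-r,\qquad Y_i=Y-\xi_iZ_i,\qquad\phi(t,r)=\mathbb EQ(Y,t\Sigma)+\varepsilon r .$$
We omit the argument $t\Sigma$. Then $\partial_r\phi=\mathbb Eq(Y)$, and Taylor's formula with $\mathbb EZ_i'=0$ gives
$$\begin{aligned}\partial_t\phi&=\sum_i\mathbb E\Big[\tfrac12\partial_{Z_i'}^2Q(Y)-Q(Y_i+Z_i')+Q(Y_i)\Big]\\&=\sum_i\mathbb E\int_0^1(1-\theta)\Big[\partial_{Z_i'}^2Q(Y)-\partial_{Z_i'}^2Q(Y_i+\theta Z_i')\Big]d\theta .\end{aligned}$$
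The two arguments in the last bracket differ by at most $2$ in sup-norm. By Lemma 7 (i) and (ii), the bracket is at most $Cq(Y)\rho_{Z_i'}(Y)$ in absolute value. Hence (6) gives
$$|\partial_t\phi|\le C\kappa(t)\,\partial_r\phi .$$
Thus $\phi$ increases along $r=C\int_0^t\kappa$ and decreases along $r=-C\int_0^t\kappa$. Comparing $t=0$ with $t=1$,
$$Q(-v+s_0,\Sigma)-\varepsilon s_0\le\mathbb Ee^{-U(S-v)}\le Q(-v-s_0,\Sigma)+\varepsilon s_0. \tag{7}$$

*The empirical covariance.* The function $T\mapsto Q(-v-T,A)+\varepsilon T$ has derivative $q\ge\varepsilon$. We can therefore define $T(A)$ by
$$Q(-v-T(A),A)+\varepsilon T(A)=Q(-v,\Sigma).$$
Note that $T(\Sigma)=0$. Evaluate all functions at $(-v-T(A),A)$, and let $\mathcal D_x$ be the total derivative with respect to $A$ in direction $xx^\top$. It acts on the $\pi_{\mathbf j}$ and their derivatives as $\frac12\partial_x^2-(\mathcal D_xT)\partial_{\mathbf 1}$, and
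$$\mathcal D_xT=-\frac{\partial_x^2Q}{2q},\qquad|\mathcal D_xT|\le\frac{[\partial_x]}q\le\sqrt{\rho_x}\le C .$$
By Lemma 7 (i), $|\mathcal D_z\partial_x^2Q|\le C[\partial_x^2]$ and $|\mathcal D_zq|\le C[\partial_z]$. Consequently
$$|\mathcal D_z\mathcal D_xT|=\Big|\frac{\mathcal D_z\partial_x^2Q}{2q}+\mathcal D_xT\,\frac{\mathcal D_zq}q\Big|\le C(\rho_x+\rho_z).$$
For $\Psi=e^{T}$ or $\Psi=e^{-T}$ it follows that
$$|\mathcal D_z\mathcal D_x\Psi|\le C\Psi\,(\rho_x+\rho_z). \tag{8}$$
Since $|\mathcal D_zT|\le C$, Lemma 7 (ii) applies when $zz^\top$ is added to or removed from $A$. During such a move, $\Psi$ and every $\rho_x$ change by at most a constant factor.

Let $A_t=t\Sigma+\sum_i\xi_iZ_iZ_i^\top$ and $A_{t,i}=A_t-\xi_iZ_iZ_i^\top$. Because $\Sigma=\sum_i\mathbb EZ_i'Z_i'^\top$,
$$\frac d{dt}\mathbb E\Psi(A_t)=\sum_i\mathbb E\int_0^1\Big[\mathcal D_{Z_i'}\Psi(A_t)-\mathcal D_{Z_i'}\Psi\big(A_{t,i}+\theta Z_i'Z_i'^\top\big)\Big]d\theta .$$
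Join the two arguments through $A_{t,i}$ and apply (8). The bracket is then bounded in absolute value by $C\Psi(\rho_{Z_i'}+\xi_i\rho_{Z_i})$, evaluated at $A_t$. The terms $\rho_{Z_i'}$ are controlled by (6), and
$$\sum_i\xi_i\rho_{Z_i}\le C\min\{n,\ \operatorname{tr}(A_t\Gamma)+1\}\le C\kappa(t).$$
Hence $|\frac d{dt}\ln\mathbb E\Psi(A_t)|\le C\kappa(t)$. As $A_0=\hat\Sigma$ and $A_1=\Sigma$, we get $\mathbb Ee^{\pm T(\hat\Sigma)}\le\exp(C\int_0^1\kappa)$. By Markov's inequality, $|T(\hat\Sigma)|\le s_0$ with probability at least $1-2e^{-J}$. In that case
$$Q(-v+s_0,\hat\Sigma)-\varepsilon s_0\le Q(-v,\Sigma)\le Q(-v-s_0,\hat\Sigma)+\varepsilon s_0. \tag{9}$$

*Removing the smoothing.* Let $s_1=J\ln(N/\varepsilon)$. If $y\le-s_1$, then $U(y)\le\varepsilon$. If some $y_j>s_1$, then $U(y)\ge1/\varepsilon$. Therefore
$$\mathbb I\{y\le-s_1\}-\varepsilon\le e^{-U(y)}\le\mathbb I\{y\le s_1\}+\varepsilon .$$
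Use this in (7) with $v=u\pm s_1$, and in (9) with $v=u\pm(s_0+s_1)$. We obtain both assertions with shift $s_0+2s_1$ and error $\varepsilon(2+s_0)$, the second with probability at least $1-4e^{-J}$.

Finally, $\ln N<n\le e^\ell$ gives $\varepsilon(2+s_0)\le CJe^{2\ell-J/4}$. For a sufficiently large universal $C_0$, both this quantity and $4e^{-J}$ are at most $e^{-\ell}$. The shift then has the stated size. ∎

## 4 Empirical Bernstein bounds for arbitrary function classes

We first show that the observed entropy controls a finite subclass that does not depend on the sample. Two published inequalities are needed. Let $\mathcal E$ be a class of $[0,1]$-valued functions and $Y=\sup_{\psi\in\mathcal E}\sum_i\psi(X_i)$. This variable is self-bounding, so [14, Theorem 7] gives, for $t>0$,
$$\Pr\{|Y-\mathbb EY|>t\}\le2\exp\Big(\frac{-t^2}{2\mathbb EY+t}\Big). \tag{10}$$
If $nP\psi\le a$ for all $\psi\in\mathcal E$, then also $nV\psi\le a$. By [5, Theorem 2.1] with $\alpha=1/2$, we then have with probability at least $1-2e^{-t}$
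$$Y\le a+6\,\mathbb E_\epsilon\sup_{\psi\in\mathcal E}\sum_i\epsilon_i\psi(X_i)+\sqrt{2at}+6t, \tag{11}$$
where the $\epsilon_i$ are independent random signs.

We return to $\ell=\ln(n/\delta)$ and put $\zeta=e^{-2\ell}$.

**Lemma 8.** *There are a number $L\ge\ell$, a subclass $\mathcal F_0\subseteq\mathcal F$ with $|\mathcal F_0|\le e^L$, and a map $f\mapsto f_0$ from $\mathcal F$ to $\mathcal F_0$, all nonrandom, such that $nP|f-f_0|\le16L$ for all $f$. Moreover, with probability at least $1-\zeta$,*
$$\sup_fd(f,f_0)\le CL,\qquad L/C\le H\le CL,\qquad\ln|\mathcal F_0|\le H .$$

**Proof.** Call a subclass *$h$-separated* if $nP|f-f'|>16h$ for any two of its members. Let $k$ be the smallest integer $h\ge\ell$ such that every $h$-separated subclass has at most $e^h$ elements. Take a maximal $k$-separated subclass $\mathcal F_0$, and choose $f_0\in\mathcal F_0$ with $nP|f-f_0|\le16k$.

We claim that $\Pr\{H<k\}\le e^{-4\ell}$. This is trivial unless $h=k-1\ge\ell$. In that case there is an $h$-separated subclass with $\lfloor e^h\rfloor+1$ elements. Since $e^{-t}\le1-t/2$ on $[0,1]$, each of its pairs satisfies
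$$\Pr\{d(f,f')\le2h\}\le e^{2h}\,\mathbb Ee^{-d(f,f')}\le e^{-6h}.$$
There are at most $e^{2h}$ pairs. With probability at least $1-e^{-4h}$ all their distances exceed $2h$, and every $h$-cover then has more than $e^h$ elements. This proves the claim.

Let $\mathcal E=\{|f-f_0|:f\in\mathcal F\}$, so that $Y=\sup_fd(f,f_0)$, and set $L=k+\mathbb EY$. By (10), with probability at least $1-2e^{-3\ell}$,
$$Y\le2\mathbb EY+C\ell,\qquad\mathbb EY\le2Y+C\ell .$$
Then $Y\le CL$. Since $\mathcal F_0$ is a $Y$-cover, also $H\le k+Y+1\le CL$.

It remains to bound $L$ by $CH$. For each $f$ choose $f'\in\mathcal G$ with $d(f,f')\le H$. The function $|f'-f_0|$ is within $d$-distance $H$ of $|f-f_0|$. At most $e^{H+k}$ such functions occur, and each has sum of squares at most $Y+H$ on the sample. The Rademacher average in (11) is therefore at most
$$H+\sqrt{2(H+k)(Y+H)} .$$
When $k\le H$, inequality (11) with $a=16k$ and $t=3\ell$ yields $Y\le CH+12\sqrt{H(Y+H)}$. Hence $Y\le CH$, and so $L\le CH$. The exceptional events have total probability at most $5e^{-3\ell}\le\zeta$. ∎

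For the rest of this section write
$$S_f=n(Pf-P_nf),\qquad\sigma_f=\sqrt{nVf},\qquad\hat\sigma_f=\sqrt{nV_nf}.$$
The sample standard deviation is a seminorm, which gives $|\hat\sigma_f-\hat\sigma_{f'}|\le\sqrt{2d(f,f')}$. On the event of Lemma 8 we thus have
$$|S_f-S_{f_0}|\le CL,\qquad|\hat\sigma_f-\hat\sigma_{f_0}|\le C\sqrt L,\qquad\forall f\in\mathcal F. \tag{12}$$

**Proof of Theorem 3.** Put $t=\ln(4|\mathcal F_0|/\delta)$. By [14, Corollary 5], with probability at least $1-\delta/2$,
$$S_f\le\sqrt{2t}\,\hat\sigma_f+\frac{7nt}{3(n-1)},\qquad\forall f\in\mathcal F_0 .$$
On the event of Lemma 8 we have $t\le H+\ln(4/\delta)\le2H$ and $L\le CH$. By (12), the inequality extends to $\mathcal F$ at an additive cost $CH$. Since $\zeta\le\delta/2$, the result follows. ∎

**Proof of Theorem 2.** We apply Theorem 6, with $2\ell$ in place of $\ell$, to
$$Z_i=(Pf-f(X_i))_{f\in\mathcal F_0}.$$
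Its error is $\zeta$ and its shift is at most $CL\ell\ln n$. Let $\sigma=(\sigma_f)_{f\in\mathcal F_0}$.

For fixed $f$, [14, Theorem 10] states that $|\sqrt{V_nf}-\sqrt{Vf}|\le\sqrt{2t/(n-1)}$ with probability at least $1-2e^{-t}$. Combine this with Hoeffding's inequality and a union bound over $\mathcal F_0$. We obtain an event $\Omega$, of probability at least $1-2\zeta$, on which the conclusions of Lemma 8 hold and
$$|\hat\sigma_f-\sigma_f|\le C\sqrt L,\qquad|S_f|\le C\sqrt{nL},\qquad\forall f\in\mathcal F_0. \tag{13}$$
By (1) there is a number $\Lambda=C\sqrt L\ge2\sqrt L$ such that $\hat\lambda\le\Lambda$ on $\Omega$. Let $s=CL\ell\ln n$, with $C$ large enough for the two comparisons that follow.

*Fixed multipliers.* Fix $\lambda\in[0,\Lambda]$ and $r\in\mathbb R$, and define the event
$$B(\lambda,r)=\{S_f\le\lambda\hat\sigma_f+r,\ \forall f\in\mathcal F\}.$$
On $\Omega$, by (12) and (13), it contains $\{S\le\lambda\sigma+r-CL\}$ and is contained in $\{S\le\lambda\sigma+r+CL\}$. Theorem 6 (i) gives
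$$\Phi_\Sigma(\lambda\sigma+r-s)-3\zeta\le\Pr B(\lambda,r)\le\Phi_\Sigma(\lambda\sigma+r+s)+3\zeta. \tag{14}$$

Next put $\bar g=\frac1n\sum_ig_i$ and $W_f=\sum_i(g_i-\bar g)f(X_i)$. The probability in the definition of $\hat\lambda$ is
$$p(\lambda)=\Pr_g\{W_f\le\lambda\hat\sigma_f,\ \forall f\in\mathcal G\}.$$
Given the sample, the vector $\tilde W=(W_f-\bar gS_f)_{f\in\mathcal F_0}=-\sum_ig_iZ_i$ has the law of $G_{\hat\Sigma}$.

On $\Omega$, every member of either $\mathcal G$ or $\mathcal F_0$ has a partner in the other class at distance at most $CL$. With $g$-probability at least $1-\zeta$, both $\max_i|g_i|$ and $\sqrt n|\bar g|$ are at most $C\sqrt\ell$. All partners $f\in\mathcal G$, $f'\in\mathcal F_0$ then satisfy
$$|W_f-\tilde W_{f'}|\le CL\sqrt\ell,\qquad\lambda|\hat\sigma_f-\sigma_{f'}|\le CL .$$
Thus on $\Omega$,
$$\Phi_{\hat\Sigma}(\lambda\sigma-CL\sqrt\ell)-\zeta\le p(\lambda)\le\Phi_{\hat\Sigma}(\lambda\sigma+CL\sqrt\ell)+\zeta .$$
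Apply Theorem 6 (ii) at these two nonrandom vectors. With probability at least $1-4\zeta$,
$$\Phi_\Sigma(\lambda\sigma-s)-2\zeta\le p(\lambda)\le\Phi_\Sigma(\lambda\sigma+s)+2\zeta. \tag{15}$$

*Absorbing the errors.* Since $\sigma\le\sqrt n$, the Gaussian isoperimetric inequality gives
$$\Phi^{-1}(\Phi_\Sigma(u+1))\ge\Phi^{-1}(\Phi_\Sigma(u))+n^{-1/2}.$$
The derivative of $\Phi^{-1}$ at $t$ is at most $2/\min\{t,1-t\}$, hence at most $4/\delta$ on $[1-3\delta/2,\,1-\delta/2]$. Also $\zeta=\delta^2/n^2\le\delta/(128\sqrt n)$. It follows that
$$\Phi_\Sigma(u)\ge1-\delta-10\zeta\quad\Longrightarrow\quad\Phi_\Sigma(u+1)\ge1-\delta+10\zeta. \tag{16}$$

*Part (i).* Let $\lambda_-$ be the smallest $\lambda\ge0$ with $\Phi_\Sigma(\lambda\sigma+s)\ge1-\delta-2\zeta$. It exists by right continuity, and a union bound shows that $\lambda_-\le2\sqrt L\le\Lambda$.

For each fixed $\lambda\in[0,\lambda_-)$, inequality (15) gives $p(\lambda)<1-\delta$, and so $\hat\lambda>\lambda$, with probability at least $1-4\zeta$. Letting $\lambda\uparrow\lambda_-$ shows that $\Pr\{\hat\lambda<\lambda_-\}\le4\zeta$. By (14) and (16),
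$$\Pr B(\hat\lambda,2s+1)\ge\Phi_\Sigma(\lambda_-\sigma+s+1)-7\zeta\ge1-\delta+3\zeta .$$
If the constant in $R$ is large enough, Lemma 8 gives $2s+1\le nR$ except with probability $\zeta$. This proves (i).

*Part (ii).* Let $\lambda_+$ be the smallest $\lambda\in[0,\Lambda]$ with $\Phi_\Sigma(\lambda\sigma-s)\ge1-\delta+2\zeta$, or $\Lambda$ if there is none. Then $\Pr\{\hat\lambda>\lambda_+\}\le4\zeta$, by (15) in the first case and by the choice of $\Lambda$ in the second. Moreover,
$$\Phi_\Sigma(\lambda_+\sigma-s-1)<1-\delta+2\zeta .$$
If $\lambda_+>0$, this follows by comparison with a slightly smaller $\lambda$. If $\lambda_+=0$, the left side is at most $1/2$.

The contrapositive of (16) now gives $\Phi_\Sigma(\lambda_+\sigma-s-2)<1-\delta-10\zeta$. By (14),
$$\Pr B(\hat\lambda,-2s-2)\le\Phi_\Sigma(\lambda_+\sigma-s-2)+7\zeta<1-\delta-3\zeta .$$
Again $2s+2\le nR$ except with probability $\zeta$, which proves (ii). ∎

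## 5 Application to sample variance penalization

Sample variance penalization [14] selects a minimizer of $P_nf+\lambda\sqrt{V_nf/n}$ over $\mathcal F$. Theorem 2 suggests the choice $\lambda=\hat\lambda$. Let $\hat f$ be the resulting hypothesis.

**Corollary 9.** *Fix $f^*\in\mathcal F$. With probability at least $1-2\delta$,*
$$P\hat f-Pf^*\le\Big(\hat\lambda+\sqrt{2\ln(2/\delta)}\Big)\sqrt{\frac{Vf^*}n}+CR .$$

**Proof.** By Theorem 2 (i) and the definition of $\hat f$, with probability at least $1-\delta$,
$$P\hat f\le P_nf^*+\hat\lambda\sqrt{V_nf^*/n}+R .$$
Put $t=\ln(2/\delta)$. By Bennett's inequality and [14, Theorem 10], each of
$$P_nf^*\le Pf^*+\sqrt{\frac{2t\,Vf^*}n}+\frac t{3n},\qquad\sqrt{V_nf^*}\le\sqrt{Vf^*}+\sqrt{\frac{2t}{n-1}}$$
holds with probability at least $1-\delta/2$. Combine the three inequalities, using $t\le H$ and (1). ∎

The corresponding coefficient in [14, Theorem 15] is $\sqrt{32\ln(3\mathcal M(n)/\delta)}$. Here the coefficient adapts to correlations, and no knowledge of the growth function is required.

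No choice of penalty parameter removes the need for a remainder of order $H/n$ in the uniform bound. Let $\mu$ be uniform on $[0,1]$, and let $h$ be an integer with $\ell\le h\le n$. Let $\mathcal F$ consist of the indicators of $[0,h/n]$ with finitely many points removed. For every sample, some $f\in\mathcal F$ has
$$P_nf=V_nf=0,\qquad Pf=h/n .$$
By Markov's inequality, with probability greater than $1/2$ at most $2h$ observations fall in $[0,h/n]$. Any single function is then a $2h$-cover, so $H\le2h$. On this event the uniform bound fails for every multiplier if its remainder is less than $H/(2n)$.

The remainder in Theorem 3 therefore has the optimal order, and that in Theorem 2 is optimal up to the factor $\ell\ln n$.

## 6 Conclusion

For every bounded class, the correct multiplier of the sample standard deviation is an observable Gaussian quantile. The entropy of the class is needed only in the remainder, where it enters linearly and can be measured on the sample itself.

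Two questions remain open. We do not know whether the multiplier of Theorem 2 and the remainder of Theorem 3 can be attained together. We have also not computed the universal constants, so explicit bounds such as Theorem 1 are still needed for numerical use with small samples.
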